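\documentclass[10pt,twocolumn,twoside]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm}
\DeclareMathOperator{\rank}{rank}
\DeclareMathOperator{\col}{col}
\DeclareMathOperator{\adj}{adj}
\DeclareMathOperator{\re}{Re}
\newtheorem{thm}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}
\newtheorem{example}{Example}
\newcommand{\R}{\mathbb R}
\newcommand{\C}{\mathbb C}
\newcommand{\D}{\mathbb D}
\newcommand{\cP}{\mathcal P}
\newcommand{\cQ}{\mathcal Q}
\newcommand{\cL}{\mathcal L}
\newcommand{\cE}{\mathcal E}
\newcommand{\cK}{\mathcal K}
\newcommand{\fa}{\mathfrak a}
\newcommand{\fI}{\mathfrak I}
\newcommand{\fN}{\mathfrak N}
\newcommand{\ii}{\mathrm i}

\begin{document}

\title{Strong$^*$ Functional Detectability under Commensurate Delays: Exact Conditions for Functional Observers of Retarded Systems with Unknown Inputs}
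\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
This paper gives necessary and sufficient conditions for the existence of an exponentially stable functional observer for linear retarded systems with commensurate point delays and unknown inputs. Delays may occur in every system matrix, and no rank or invertibility assumption is made. The conditions are that one polynomial $\kappa$, computed from the system matrices, has no zero in the closed unit disc, and that a rank equality holds at finitely many frequencies. When they hold, an observer with finitely many point and distributed delays, possibly of neutral type, is constructed. When they fail, no causal estimator, linear or not, has an error bound with exponentially fading memory. The supremal convergence rate is computed, and fixed-lag and finite-memory observers are characterized. Strong$^*$ functional detectability is characterized except when $\kappa$ is nonzero and has a zero on the unit circle, and its exponential version is characterized in all cases. With delays, this property no longer implies that an observer exists. Without delays, the results reduce to Darouach's recent theorems on strong$^*$ functional detectability and observer existence.
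\end{abstract}

\section{Introduction}
An observer reconstructs unmeasured variables of a plant from its measurements. Monitoring and feedback often require only a linear function $z$ of the state, and it has been known since Luenberger \cite{Lu} that such a function can be estimated directly. The task is harder when the plant is also driven by disturbances or faults about which nothing is known.

For linear systems without delays, the existence question is settled. Hautus \cite{Ha} proved that a stable observer exists exactly when $y\to0$ implies $z\to0$, where $y$ is the measured output. This property is now called \emph{strong$^*$ functional detectability} (S$^*$FD). The weaker implication from $y=0$ to $z\to0$ is \emph{strong functional detectability} (SFD). Di Loreto and \'Eb\'erard \cite{DE} described both properties through invariant zeros and invariant subspaces. Building on Kratz \cite{Kr}, Darouach \cite[Theorems 2--4]{Da} obtained a rank test on coefficient chains for SFD, showed that one further rank condition gives S$^*$FD, and derived the observer from it.

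Less is known when the plant contains delays. Conte, Perdon and Guidone-Peroli \cite{CPG} studied unknown-input observers by geometric methods over rings. Bejarano and Zheng \cite{BZ} gave sufficient conditions for observability in terms of invariant factors, and Zheng \emph{et al.} \cite{ZBPR} designed a Luenberger-like observer under sufficient conditions that are also necessary in the absence of delays. Trinh, Nam and Fernando \cite{TNF} give existence conditions for several prescribed functional observer structures with known inputs. The related model matching problem was studied through the structure at infinity in \cite{MR}. To our knowledge, no necessary and sufficient test for a stable functional unknown-input observer of unrestricted structure is available. The difficulty is that stability, properness and causality must be obtained together, and the resulting equation is no longer posed over a principal ideal domain.

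This paper provides such a test for all retarded systems with commensurate point delays. Darouach's chain condition becomes a condition on a set $\Lambda$ of frequencies. His second rank condition, read over the field of rational functions of the delay operator, says that a certain polynomial $\kappa$ is nonzero. The \emph{zeros} of $\kappa$ have no delay-free counterpart. Provided that $\Lambda$ lies in the open left half-plane, they decide what can be achieved:
\begin{itemize}
\item S$^*$FD holds if $\kappa$ has no zero with $|\sigma|=1$;
\item a stable observer with some finite lag exists if and only if $\kappa$ has no zero with $0<|\sigma|\le1$;
\item a stable observer without lag exists if and only if $\kappa$ has no zero with $|\sigma|\le1$.
\end{itemize}
The condition on $\Lambda$ is necessary in all three cases. The last case, Theorems \ref{thm:main} and \ref{thm:obs}, is the main result. Its conditions are also necessary for every causal estimator whose error bound has exponentially fading memory.

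Several tools are borrowed. The ring of distributed delays used for the observer comes from \cite{KKT,BL,GL}. The detectability estimate, and the argument that deduces it from an arbitrary estimator, follow the theory of output-to-state stability \cite{SW}; see \cite{CMW} for infinite-dimensional linear systems. The reduction to a monomial in Lemma \ref{lem:wit} is modeled on Hochster's monomial criterion \cite{Ho}. The division argument in Lemma \ref{lem:key}, and Example \ref{ex:1}, adapt Rao's example for ideals of bounded analytic functions \cite{Rao}.

We write $\C_-$ for the open left half-plane, $\D$ for the open unit disc, $\col$ for vertical concatenation and $\adj$ for the adjugate. Set $\Omega_\beta=\{s:\re s>-\beta\}$, and let $H^\infty(\Omega_\beta)$ be the bounded holomorphic functions on it. Signals are extended by zero where they are undefined, and their suprema and limits are essential ones. Complex signals are treated through their real and imaginary parts.

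\section{Preliminaries}
Scale time so that all delays are integers, and let $(\sigma f)(t)=f(t-1)$. For $t\ge0$, the plant is
\begin{equation}\label{sys}
\begin{aligned}
\dot x&=A(\sigma)x+B(\sigma)u+F(\sigma)d,\\
y&=C(\sigma)x+G(\sigma)d,\\
z&=L(\sigma)x,
\end{aligned}
\end{equation}
with $x\in\R^n$, $d\in\R^m$, $y\in\R^p$ and $z\in\R^r$. All matrices are real polynomial matrices of degree at most $\nu$. The known input $u$ and the unknown input $d$ are locally integrable on $[-\nu,\infty)$. The state is continuous on that interval and locally absolutely continuous on $[0,\infty)$. We call $w=\col(x,d)$ a trajectory, and take $u=0$ unless an observer is being considered. Define
\begin{gather*}
\cP=[\,sI-A\ \ {-F}\,],\quad \cQ=[\,C\ \ G\,],\quad \cL=[\,L\ \ 0\,],\\
R=\col(\cP,\cQ),\qquad S=\col(R,\cL).
\end{gather*}
In algebraic statements, $s$ and $\sigma$ are independent variables. In analytic statements, $\sigma=e^{-s}$. This is consistent because $e^{-s}$ is transcendental over $\C(s)$.

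Let $\cK$ be the ring of sums $f=\sum_{k=0}^Kr_k(s)\sigma^k$ with proper complex rational coefficients, and put $f_\infty=\sum_kr_k(\infty)\sigma^k$. In every $\Omega_\beta$,
\begin{equation}\label{asym}
f(s)-f_\infty(e^{-s})=O(1/|s|)\quad\text{as }|s|\to\infty .
\end{equation}
Let $\cE$ be the subring of entire elements. Each $f\in\cE$ is the Laplace transform of a measure $\sum_kr_k(\infty)\delta_k+\varphi(t)\,dt$ on $[0,K]$, where $\varphi$ is piecewise an exponential polynomial. Indeed, the part of $\varphi$ beyond $K$ is a single exponential polynomial with an entire transform, so it vanishes. Convolution with this measure is written $f*$. We shall often use
\[
\zeta=\frac1{s+1}\in\cK,\qquad \omega=1-\frac\sigma e\in\cE,\qquad \theta=\omega\zeta\in\cE .
\]

Consider the ideal
\[
\fI=\{q\in\cE:\ q\cL=XR\text{ for some $X$ over }\cE\}.
\]
If $X=[\,M\ \ \Pi\,]$ and $T$ bounds the degrees of $q$ and $X$ in $\sigma$, every trajectory satisfies
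\begin{equation}\label{time}
q*z=\Pi*y+(MB)*u,\qquad t>T.
\end{equation}
This follows from associativity of convolution, since $\cP w=Bu$ for $t>0$.

We first treat finite frequencies. Put $k_*=(n+1)(\nu(n+m)+1)$. Let $\mathcal T(\lambda)$ be the upper block-triangular Toeplitz matrix with blocks $R^{(j-i)}(\lambda)/(j-i)!$, $0\le i\le j<k_*$, where $R(s)=R(s,e^{-s})$. Form $\mathcal F(\lambda)$ from $\cL$ in the same way. Define $\Lambda$ as the set of $\lambda\in\C$ at which the equality
\begin{equation}\label{rank}
\rank\begin{bmatrix}\mathcal T(\lambda)\\ \mathcal F(\lambda)\end{bmatrix}=\rank\mathcal T(\lambda)
\end{equation}
fails. This is the analogue of the chain condition in \cite[Theorem 2]{Da}.

\begin{lemma}\label{lem:loc}
The following are equivalent:
\begin{enumerate}
\item $\lambda\notin\Lambda$;
\item $\cL=XR$ for some $X$ holomorphic near $\lambda$;
\item $q_\lambda(\lambda)=1$ for some $q_\lambda\in\fI$.
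\end{enumerate}
If $\lambda\in\Lambda$, there is an exponential-polynomial trajectory with $y=0$ for which $e^{-\lambda t}z(t)$ is a nonzero polynomial.
\end{lemma}
\begin{proof}
The implication (3)$\Rightarrow$(2) is clear. Since the Toeplitz construction respects products, (2) implies (1).

Assume (1). The first block row of $\mathcal F(\lambda)$ is a combination of rows of $\mathcal T(\lambda)$. Hence $\cL\equiv XR$ modulo $(s-\lambda)^{k_*}$ for a polynomial matrix $X(s)$. By the Cauchy--Binet formula, each minor of $S$ is congruent to a holomorphic combination of minors of $R$ of the same size.

A minor of $S$ has degree at most $n$ in $s$ and at most $\nu(n+m)$ in $\sigma$. As a function of $s$, it therefore solves a constant-coefficient differential equation of order $k_*$. Unless it is zero, it vanishes at $\lambda$ to order less than $k_*$.

Let $\rho$ be the normal rank of $R$. The minors of $S$ of size $\rho+1$ vanish to order at least $k_*$, so $S$ also has rank $\rho$. Choose a $\rho\times\rho$ minor $\Delta$ of $R$ whose order $j$ at $\lambda$ is least. All $\rho\times\rho$ minors of $S$ then have order at least $j$. Cramer's rule gives $\Delta\cL=X'R$, where each nonzero entry of $X'$ is such a minor, up to sign. Multiplying by $(1-e^\lambda\sigma)^n/(s-\lambda)^{n+j}$ puts $\Delta$ and $X'$ in $\cE$ and makes the former nonzero at $\lambda$. This proves (3).

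Finally, if $\lambda\in\Lambda$, take $\col(w_0,\dots,w_{k_*-1})$ in $\ker\mathcal T(\lambda)\setminus\ker\mathcal F(\lambda)$. Then $w(t)=e^{\lambda t}\sum_jw_jt^j/j!$ is the required trajectory.
\end{proof}

We next treat high frequencies. The matrices $\zeta\cP=[\,I-\zeta(I+A)\ \ {-\zeta F}\,]$ and $\tilde R=\col(\zeta\cP,\cQ)$ are polynomial in $(\zeta,\sigma)$. Define
\[
\fa=\{q\in\C[\zeta,\sigma]:\ q\cL=X\tilde R\text{ for some polynomial }X\}.
\]
Let $\kappa$ be the monic or zero generator of the ideal
\begin{equation}\label{kappa}
\{q(0,\sigma):q\in\fa\}\subseteq\C[\sigma].
\end{equation}
The zero polynomial is regarded as vanishing everywhere. Since the data are real, $\kappa$ is real, and we fix a real $q_\kappa\in\fa$ with $q_\kappa(0,\sigma)=\kappa$. If $q\in\fa$ and $N$ is large, then $\omega^Nq$ belongs to $\fI$ and is a polynomial in $(\theta,\sigma)$.

With $\chi=\det(sI-A)$, put
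\begin{gather*}
W=\col(\adj(sI-A)F,\ \chi I_m),\\
Y=\zeta^n\cQ W,\qquad Z=\zeta^n\cL W .
\end{gather*}
Then $\cP W=0$. The matrices $Y$, $Z$ and the scalar $\zeta^n\chi$ are polynomial in $(\zeta,\sigma)$, and $(\zeta^n\chi)_\infty=1$.

\begin{lemma}\label{lem:kap}
If $qZ=\Pi Y$ over $\cK$, then $\kappa$ divides $q_\infty$. Consequently, $\kappa$ generates the ideal of all $q_\infty$ such that $q\cL=XR$ over $\cK$.
\end{lemma}
\begin{proof}
After multiplication by a polynomial in $\zeta$ with constant term one, $q$ and $\Pi$ are polynomial in $(\zeta,\sigma)$. Write $U=q\cL-\Pi\cQ=[\,U_1\ \ U_2\,]$. The equality $UW=0$ gives
\[
\zeta^n\chi\,U=U_1\,\zeta^{n-1}\adj(sI-A)\,(\zeta\cP).
\]
Thus $\zeta^n\chi q\in\fa$, and $\kappa$ divides $q_\infty$. For the last assertion, multiply $q\cL=XR$ on the right by $\zeta^nW$, and note that $q_\kappa$ is one such $q$.
\end{proof}

For real $\alpha$, the weighted trajectories $e^{\alpha t}w$ are those of a system of the form \eqref{sys} with matrices $R(s-\alpha,e^\alpha\sigma)$ and $\cL(e^\alpha\sigma)$. We call it the \emph{$\alpha$-shifted system}. The substitution is an automorphism of $\cK$ and of $\cE$. By Lemmas \ref{lem:loc} and \ref{lem:kap}, it replaces $\Lambda$ by $\Lambda+\alpha$, and $\kappa$ by a nonzero multiple of $\kappa(e^\alpha\sigma)$.

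The next lemma turns a zero of $\kappa$ into a single monomial.

\begin{lemma}\label{lem:wit}
In each of the following cases, there are an integer $N\ge1$, a row $Z'$ of $Z$ and a column $V$ over $\C[\zeta,\sigma]$ with the stated properties.
\begin{enumerate}
\item If $\kappa(a)=0$ and $b=\sigma-a$, then $YV\equiv0$ and $Z'V\equiv(\zeta b)^{N-1}$ modulo $(\zeta^N,b^N)$.
\item If $\kappa=0$, then $YV\equiv0$ and $Z'V\equiv z_0\zeta^{N-1}$ modulo $\zeta^N$, for some nonzero $z_0\in\C[\sigma]$.
\end{enumerate}
\end{lemma}
\begin{proof}
We use Krull's theorem \cite[Theorem 10.17]{AM}: if $\mathfrak m$ is an ideal of a Noetherian ring and $\mathcal M$ is a finitely generated module, every element of $\bigcap_N\mathfrak m^N\mathcal M$ is annihilated by an element of $1+\mathfrak m$.

\emph{1)} Suppose that, for every $N$, all rows of $Z$ lie in the row module of $Y$ modulo $(\zeta^N,b^N)$. Krull's theorem with $\mathfrak m=(\zeta,b)$ gives $qZ=\Pi Y$ with $q(0,a)=1$, contrary to Lemma \ref{lem:kap}. Hence, for some $N$, a row $Z'$ is outside the row module of $Y$ over $\mathcal B=\C[\zeta,b]/(\zeta^N,b^N)$.

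Let $\tau(f)$ be the coefficient of $(\zeta b)^{N-1}$ in $f\in\mathcal B$. The bilinear form $\tau(ff')$ is nondegenerate. A linear functional that vanishes on the row module but not on $Z'$ therefore has the form $\xi\mapsto\tau(\xi V)$. Nondegeneracy gives $YV=0$ in $\mathcal B^p$, while $Z'V\neq0$. Let $\zeta^jb^k$ be a monomial of least total degree in $Z'V$. Multiplying $V$ by $\zeta^{N-1-j}b^{N-1-k}$ removes all other monomials, and scaling completes the proof.

\emph{2)} Repeat the argument in $\C(\sigma)[\zeta]$ with $\mathfrak m=(\zeta)$, and clear denominators.
\end{proof}

\begin{remark}\label{rem:rank}
By Lemma \ref{lem:wit} and the identity $q_\kappa Z=\Pi Y$, we have $\kappa\ne0$ exactly when $YV\equiv0$ implies $ZV\equiv0$ modulo each power of $\zeta$, over $\C(\sigma)$. Expansion in powers of $1/s$ shows that this means the following: every finite chain over $\R(\sigma)$ with $x_0=0$, $x_{j+1}=Ax_j+Fd_j$ and $Cx_j+Gd_j=0$ satisfies $Lx_j=0$. This is the additional rank condition of \cite[Theorem 3]{Da}, read over the field $\R(\sigma)$.
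\end{remark}

The set $\Lambda$ restricts the common factors of $\fa$ as follows.

\begin{lemma}\label{lem:gcd}
Let $\kappa\neq0$, and let $g=\sigma^\ell g_1$, with $\sigma\nmid g_1$, be the greatest common divisor of the elements of $\fa$.
\begin{enumerate}
\item The polynomial $g(0,\sigma)$ divides $\kappa$, and $g\psi_1,g\psi_2\in\fa$ for some nonzero $\psi_1\in\C[\zeta]$ and $\psi_2\in\C[\sigma]$.
\item If $f$ is an irreducible factor of $g$, all but finitely many zeros of $f(1/(s+1),e^{-s})$ lie in $\Lambda$.
\item If $\Lambda\subset\C_-$, then $g_1(0,\sigma)$ has no zero in $\D$.
\end{enumerate}
\end{lemma}
\begin{proof}
\emph{1)} The first assertion holds because $g$ divides $q_\kappa$. By Gauss's lemma, generators of $g^{-1}\fa$ are coprime in $\C(\zeta)[\sigma]$. Clearing denominators in a B\'ezout identity gives $\psi_1$, and $\psi_2$ is obtained symmetrically.

\emph{2)} Since $\fa\neq0$, the matrices $\tilde R$ and $\tilde S=\col(\tilde R,\cL)$ have the same rank $\rho$. All minors below have size $\rho$. Let $f^j$ be the highest power of $f$ dividing all minors of $\tilde R$, and let $\Delta$ be one that is not divisible by $f^{j+1}$. If $f^j$ divided all minors of $\tilde S$, Cramer's rule would give $\Delta/f^j\in\fa$, which is impossible. So $\tilde S$ has a minor $f^{j'}f'$ with $j'<j$ and $f\nmid f'$.

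The coprime polynomials $f$ and $f'$ have finitely many common zeros in $\C^2$. At every other zero $\lambda\ne-1$ of $f(1/(s+1),e^{-s})$, this minor has lower order than all minors of $\tilde R$. The Cauchy--Binet formula then excludes item 2 of Lemma \ref{lem:loc}.

\emph{3)} Suppose that an irreducible factor $f$ of $g_1$ has $f(0,a)=0$ with $|a|<1$. Neither $\zeta$ nor $\sigma$ divides $f$. By part 2, it suffices to find infinitely many zeros of $f$ in $\Omega_0$.

If $a\neq0$, write $a=e^{-s_0}$ with $\re s_0>0$. As $k\to\infty$, the translates $f(1/(s+2\pi\ii k+1),e^{-s})$ converge uniformly near $s_0$ to $f(0,e^{-s})\not\equiv0$. Hurwitz's theorem gives a zero near $s_0+2\pi\ii k$ for every large $k$.

If $a=0$, let $j$ and $k$ be the degrees of $f$ in $\zeta$ and $\sigma$. The polynomial $P(s,t)=(s+1)^jt^kf(1/(s+1),1/t)$ has degrees $j$ in $s$ and $k$ in $t$, but no term $s^jt^k$. Pontryagin's theorem \cite{Po} states that, for such a polynomial, $P(s,e^s)$ has zeros with arbitrarily large real part.
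\end{proof}

Call $q\in\cE$ \emph{stable} if all its zeros lie in $\C_-$ and $q_\infty$ has no zero in $\overline\D$.

\begin{lemma}\label{lem:inv}
If $q$ is stable, then $1/q$ is the Laplace transform of a measure $\mu$ on $[0,\infty)$ with $\int e^{\beta t}d|\mu|<\infty$ for some $\beta>0$. Suppose that $\varepsilon$ is locally integrable on $[0,\infty)$, bounded on $[0,T]$, and satisfies $q*\varepsilon=\eta$ for $t>T$. Then, for almost all $t>T$,
\begin{equation}\label{err}
|\varepsilon(t)|\le ce^{-\beta t}\sup_{[0,T]}|\varepsilon|
+c\sup_{T\le\tau\le t}e^{-\beta(t-\tau)}|\eta(\tau)|,
\end{equation}
where $c$ depends only on $q$, $\beta$ and $T$.
\end{lemma}
\begin{proof}
By \eqref{asym}, there is $\beta>0$ such that $q$ has no zero in $\overline\Omega_\beta$ and $q_\infty$ has none in $|\sigma|\le e^\beta$. The Taylor series of $1/q_\infty$ converges absolutely at $e^\beta$. Hence $q/q_\infty=1+\hat k$ with $e^{\beta t}k\in L^1(0,\infty)$. The Paley--Wiener theorem \cite[Ch.~2]{GLS} states that such a function, if it has no zero in $\overline\Omega_\beta$, has an inverse of the same form. This gives $\mu$. Now \eqref{err} follows from $\varepsilon=\mu*(q*\varepsilon)$, since $q*\varepsilon$ is bounded on $[0,T]$ by a multiple of $\sup_{[0,T]}|\varepsilon|$.
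\end{proof}

The last lemma of this section removes finitely many unstable zeros.

\begin{lemma}\label{lem:rem}
Let $\Lambda\subset\C_-$. Suppose that $f,q_0\in\cE$, that $fq_0\in\fI$, and that $(q_0)_\infty$ has no zero in $\overline\D$. Then $fq\in\fI$ for some stable $q$, which is real if $q_0$ is real.
\end{lemma}
\begin{proof}
By \eqref{asym}, $q_0$ has finitely many zeros $\lambda$ outside $\C_-$, with multiplicities $m_\lambda$. With $q_\lambda$ from Lemma \ref{lem:loc}, set
\begin{equation}\label{q1}
\varrho=\prod_\lambda\Big(\frac{s+1}{s-\lambda}\Big)^{m_\lambda},\quad
q_1=1-\prod_\lambda(1-q_\lambda)^{m_\lambda}.
\end{equation}
Then $q_1\in\fI$ and $\varrho(1-q_1)\in\cE$. The element $q=\varrho q_0$ of $\cE$ is stable, and
\[
fq=(fq)\,q_1+\varrho(1-q_1)\,(fq_0)\in\fI .\qedhere
\]
\end{proof}

\section{Strong$^*$ functional detectability and uniform strong$^*$ functional detectability}
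\subsection{Strong$^*$ functional detectability}
\begin{definition}
System \eqref{sys} is SFD if $y=0$ implies $z\to0$, and S$^*$FD if $y\to0$ implies $z\to0$. It is \emph{exponentially S$^*$FD} if $z$ decays exponentially whenever $y$ does, with rates that may depend on the trajectory.
\end{definition}

\begin{thm}\label{thm:star}
The following statements hold.
\begin{enumerate}
\item S$^*$FD implies $\Lambda\subset\C_-$ and $\kappa\neq0$.
\item If $\kappa$ has no zero on the unit circle, then S$^*$FD, SFD and $\Lambda\subset\C_-$ are equivalent.
\item The system is exponentially S$^*$FD if and only if $\kappa\neq0$ and $\sup_{\lambda\in\Lambda}\re\lambda<0$.
\end{enumerate}
\end{thm}
\begin{proof}
\emph{1)} S$^*$FD implies SFD, which implies $\Lambda\subset\C_-$ by Lemma \ref{lem:loc}.

Suppose that $\kappa=0$, and take $N$, $V$, $z_0$ from Lemma \ref{lem:wit}. For large $K\ge N$, the column $W'=(s+1)^K\zeta^nWV$ is polynomial in $(s,\sigma)$. Put $j=K-N+1$. Then $\cQ W'$ has degree less than $j$ in $s$, while one entry of $\cL W'$ has leading term $z_0(\sigma)s^j$. For a nonzero $\phi\in C_c^\infty(0,1)$, let
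\[
w_k=k^{-j}W'(d/dt,\sigma)\big[\phi(t)e^{\ii kt}\big].
\]
These trajectories are supported in a fixed interval $[0,J]$. Their outputs satisfy $\sup|y_k|=O(1/k)$ and $\liminf_k\sup|z_k|>0$. Along the trajectory $\sum_{l\ge1}w_{2^l}(t-lJ)$, the output $y$ decays exponentially, but $z$ does not tend to zero.

\emph{2)} It remains to deduce S$^*$FD from $\Lambda\subset\C_-$. Fix a trajectory with $y\to0$, and consider the ideal
\[
\fN=\{f\in\cE:\ f*z\to0\}.
\]
It contains $\fI$, by \eqref{time}. The factor $\sigma$ can be cancelled from its elements. So can any stable factor, by \eqref{err} with $T$ large. We show that $1\in\fN$.

By Lemma \ref{lem:gcd}, we can write $g\psi_1=\sigma^\ell\zeta^kq_*$, where $q_*(0,\sigma)$ is a nonzero constant multiple of $g_1(0,\sigma)$. This polynomial has no zero in $\D$. It has none on the unit circle because it divides $\kappa$. Lemma \ref{lem:rem} applies to $f=\sigma^\ell\theta^k$ and $q_0=\omega^Nq_*$ for large $N$. After cancellation, $\theta^k\in\fN$, and we may assume $k\ge1$.

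Next, for large $N$, we have $\omega^Nq_\kappa=\omega^N\kappa+\theta f'\in\fI$ with $f'\in\cE$. Therefore $(\omega^N\kappa)^k\in\fN$. The factors $\sigma-a$ of this polynomial with $|a|>1$ are stable. It remains to cancel those with $|a|<1$.

Let $(\sigma-a)f\in\fN$ with $|a|<1$, and put $\xi=f*z$. Both $\eta=(\sigma-a)\xi$ and $\theta^k*\xi$ tend to zero. The function
\[
\xi_1(t)=\sum_{j\ge0}a^j\eta(t+1+j)
\]
tends to zero and satisfies $(\sigma-a)\xi_1=\eta$. Thus $\xi_2=\xi-\xi_1$ satisfies $\sigma\xi_2=a\xi_2$. The function $\xi_3=\theta^k*\xi_2$ satisfies the same equation and tends to zero. Letting $j\to\infty$ in $\xi_3(t)=a^j\xi_3(t+j)$ gives $\xi_3(t)=0$ for large $t$. For large $t$, it follows that
\[
0=(d/dt+1)^k\xi_3=\omega^k\xi_2=(1-a/e)^k\xi_2 .
\]
Hence $\xi\to0$, that is, $f\in\fN$. Repeating this step gives $1\in\fN$.

\emph{3)} Assume the two conditions, and let $y$ decay exponentially. Choose $\alpha>0$ such that $e^{\alpha t}y\to0$, $\Lambda+\alpha\subset\C_-$, and $\kappa$ has no zero of modulus $e^\alpha$. Part 2, applied to the $\alpha$-shifted system, gives $e^{\alpha t}z\to0$.

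Conversely, assume exponential S$^*$FD. The proof of part 1 gives $\kappa\ne0$ and $\Lambda\subset\C_-$. For any sequence $\lambda_j\in\Lambda$, take the trajectories $w_j$ of Lemma \ref{lem:loc}, scaled so that $\sup|w_j|\le1$ on $[-\nu,\infty)$. Each summable sequence $\gamma$ defines a zero-output trajectory $\sum_j\gamma_jw_j$ with functional $z_\gamma$. The closed sets
\[
\{\gamma\in\ell^1:\ |z_\gamma(t)|\le ke^{-t/k}\text{ for all }t\ge0\},\quad k\in\mathbb N,
\]
cover $\ell^1$. By Baire's theorem, one of them contains a ball. For that $k$, every $z_j$ is $O(e^{-t/k})$, so $\re\lambda_j\le-1/k$ for all $j$. Thus $\Lambda$ stays away from the imaginary axis.
\end{proof}

Theorem \ref{thm:star} does not decide S$^*$FD when $\Lambda\subset\C_-$ and a nonzero $\kappa$ vanishes somewhere on the unit circle. We leave this case open. It does not affect the existence results below.

\subsection{Uniform strong$^*$ functional detectability}
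S$^*$FD allows the whole future of $y$ to enter a bound on $z(t)$, whereas an observer sees only the past. Put $\|w\|_T=\max_{[-\nu,T]}|x|+\int_{-\nu}^T|d|$.

\begin{definition}
For $\beta\ge0$, the system has property $(U_\beta)$ if there are $c,T>0$ such that all trajectories satisfy
\begin{equation}\label{U}
|z(t)|\le ce^{-\beta t}\|w\|_T+c\sup_{0\le\tau\le t}e^{-\beta(t-\tau)}|y(\tau)|
\end{equation}
for $t>T$. It is \emph{uniformly S$^*$FD} if $(U_\beta)$ holds for some $\beta>0$.
\end{definition}

\begin{remark}\label{rem:any}
Consider a causal estimator of any kind, with a fixed initial condition, that receives a noisy measurement $y+\eta$. Suppose that its error is bounded by the right side of \eqref{U} with $\eta$ in place of $y$. The zero trajectory shows that a zero measurement produces a zero estimate. Taking $\eta=-y$ then gives $(U_\beta)$. So this property is necessary for nonlinear, time-varying and infinite-dimensional estimators alike.
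\end{remark}

\begin{lemma}\label{lem:key}
Let $0\le\beta<1$.
\begin{enumerate}
\item If $(U_\beta)$ holds, then $Z=HY$ for some matrix $H$ over $H^\infty(\Omega_\beta)$.
\item If such an $H$ exists, $\kappa$ has no zero with $|\sigma|<e^\beta$.
\end{enumerate}
\end{lemma}
\begin{proof}
\emph{1)} Let $v$ be smooth on $\R$ and zero near $-\infty$. Then $W(d/dt,\sigma)v$ solves the state equation on $\R$; call its outputs $y_v$ and $z_v$. Applying \eqref{U} to a translate that vanishes on $[-\nu,T]$ gives
\[
|z_v(0)|\le c'\sup_{\tau\le0}e^{\beta\tau}|y_v(\tau)|.
\]
The map $e^{\beta\tau}y_v\mapsto z_v(0)$ is therefore well defined and bounded on a subspace of $C_0((-\infty,0];\C^p)$. By the Hahn--Banach and Riesz theorems, there is a matrix $\mu$ of finite measures on $(-\infty,0]$ such that
\[
z_v(0)=\int e^{\beta\tau}\,d\mu(\tau)\,y_v(\tau).
\]
Take $v(t)=\phi(t+k)e^{st}v_0$, where $s\in\Omega_\beta$ and $\phi$ is smooth, zero on $(-\infty,0]$ and one on $[1,\infty)$. As $k\to\infty$, dominated convergence gives $\cL W=H\cQ W$ with $H(s)=\int e^{(s+\beta)\tau}d\mu(\tau)$. This function is bounded and holomorphic on $\Omega_\beta$.

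\emph{2)} Suppose that $\kappa(a)=0$ with $|a|<e^\beta$, and put $b=\sigma-a$. Polynomials in $(\zeta,\sigma)$ belong to $H^\infty(\Omega_\beta)$. Multiplying $Z=HY$ by the column $V$ of Lemma \ref{lem:wit} yields
\begin{equation}\label{mono}
(\zeta b)^{N-1}=\zeta^NU_1+b^NU_2,\quad U_1,U_2\in H^\infty(\Omega_\beta).
\end{equation}

On $\Omega_\beta$, the function $\zeta$ is outer. With $\sigma'=e^{-\beta}\sigma$ and $a'=e^{-\beta}a$, the function $b$ is the product of the inner function $(\sigma'-a')/(1-\bar a'\sigma')$ and a unit of $H^\infty(\Omega_\beta)$. By uniqueness of the inner--outer factorization \cite[Ch.~II]{Ga}, if $b^j$ divides $\zeta^kU$ in $H^\infty(\Omega_\beta)$, then $b^j$ divides $U$.

Applied to \eqref{mono}, this gives $U_1=b^{N-1}U_3$, and hence $\zeta^{N-1}(1-\zeta U_3)=bU_2$. A second application gives
\[
1=\zeta U_3+bU_4,\qquad U_3,U_4\in H^\infty(\Omega_\beta).
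\]
However, $\zeta$ and $b$ tend to zero together along a sequence in $\Omega_\beta$. If $a=e^{-s_0}$, take $s_0+2\pi\ii k$. If $a=0$, take $s=k$. This is a contradiction.
\end{proof}

We can now state the main result.

\begin{thm}\label{thm:main}
For system \eqref{sys}, the following are equivalent.
\begin{enumerate}
\item The system is uniformly S$^*$FD.
\item $\Lambda\subset\C_-$, and $\kappa$ has no zero in $\overline\D$.
\item For some $\beta>0$, the equation $M\cP+H\cQ=\cL$ has a solution over $H^\infty(\Omega_\beta)$.
\item There are a real stable $q\in\cE$ and real matrices $M,\Pi$ over $\cE$ such that
\begin{equation}\label{bez}
M\cP+\Pi\cQ=q\cL .
\end{equation}
\end{enumerate}
If $\kappa$ has no zero on the unit circle, these statements are also equivalent to SFD together with $(U_0)$.
\end{thm}
\begin{proof}
Statements 1 and 3 remain true when $\beta$ is decreased, so we may assume $\beta<1$ in both.

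\emph{(1)$\Rightarrow$(2).} Estimate \eqref{U} implies SFD, so $\Lambda\subset\C_-$ by Lemma \ref{lem:loc}. Lemma \ref{lem:key} gives the condition on $\kappa$.

\emph{(3)$\Rightarrow$(2).} Lemma \ref{lem:loc} gives $\Lambda\subset\C_-$. Right multiplication by $\zeta^nW$ gives $Z=HY$, and Lemma \ref{lem:key} applies.

\emph{(2)$\Rightarrow$(4).} For large $N$, the real element $q_0=\omega^Nq_\kappa$ lies in $\fI$. The polynomial $(q_0)_\infty=\omega^N\kappa$ has no zero in $\overline\D$. Lemma \ref{lem:rem} with $f=1$ gives a real stable $q\in\fI$. Taking real parts of the coefficients in $q\cL=XR$ gives \eqref{bez}.

\emph{(4)$\Rightarrow$(3).} Divide by $q$ and use Lemma \ref{lem:inv}.

\emph{(4)$\Rightarrow$(1).} By \eqref{time}, $q*z=\Pi*y$ for $t>T$. Since $\Pi$ has a finite measure supported in $[0,T]$ as its kernel, \eqref{err} gives \eqref{U} for almost all $t>T$. Continuity of $z$ extends it to all $t>T$.

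Finally, statement 1 implies SFD and $(U_0)$. Conversely, SFD gives $\Lambda\subset\C_-$, and $(U_0)$ excludes zeros of $\kappa$ in $\D$ by Lemma \ref{lem:key}.
\end{proof}

Although $\Lambda$ may be infinite, statement 2 requires only finitely many rank tests.

\medskip\noindent\textbf{Algorithm 1.}
\begin{enumerate}
\item Compute generators of $\fa$. This is a module quotient in two variables, obtained from Gr\"obner bases \cite{GP}. Set $\zeta=0$ and apply Euclid's algorithm to find $\kappa$ and $q_\kappa$.
\item If $\kappa$ has a zero in $\overline\D$, the system is not uniformly S$^*$FD.
\item Otherwise, $q_\kappa(1/(s+1),e^{-s})$ has finitely many zeros with $\re s\ge0$, by \eqref{asym}. By Lemma \ref{lem:loc}, they include all points of $\Lambda\setminus\C_-$. The system is uniformly S$^*$FD exactly when \eqref{rank} holds at each of them.
\end{enumerate}

The next example shows that the two notions of this section differ.

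\begin{example}\label{ex:1}
For real $a$, put $b=\sigma-a$ and consider
\begin{gather*}
\dot x_1=-x_1+d,\quad \dot x_2=-x_2+x_1,\quad \dot x_3=-x_3+x_2,\\
y=\col(b^2x_1,\ x_3),\qquad z=bx_2 .
\end{gather*}
Since $x_3=0$ forces $x=0$, the set $\Lambda$ is empty. Here $Y=\zeta\col(b^2,\zeta^2)$ and $Z=\zeta^2b$. Thus $q\in\fa$ exactly when $q\zeta b\in(b^2,\zeta^2)$. This gives $\fa=(\zeta,b)$ and $\kappa=\sigma-a$.

The system is therefore S$^*$FD whenever $|a|\neq1$, and it is uniformly S$^*$FD exactly when $|a|>1$. If $0<|a|<1$, replacing $z$ by $\sigma^\ell z$ does not change $\fa$. By Lemma \ref{lem:key} and Remark \ref{rem:any}, no causal estimator of $z(t-\ell)$ has a finite noise gain, whatever the lag $\ell$.

Two simpler tests miss this obstruction. The inequality $|Z(s)|\le|Y(s)|$ holds at every $s\ne-1$. Also, freezing $\sigma$ at any value gives a delay-free system with a stable observer, because $Z=(\zeta/b)Y_1$ if $b\neq0$ and $Z=0$ if $b=0$.
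\end{example}

\subsection*{Particular cases}
\begin{corollary}\label{cor:0}
If $\nu=0$, then $\kappa\in\{0,1\}$. In this case, S$^*$FD is equivalent to uniform S$^*$FD, and also to SFD together with $\kappa=1$. These properties hold exactly when $M\cP+H\cQ=\cL$ has a proper stable rational solution.
\end{corollary}
\begin{proof}
As $\tilde R$ and $\cL$ do not involve $\sigma$, the coefficient of each power of $\sigma$ in an element of $\fa$ belongs to $\fa$. So \eqref{kappa} is generated by constants, and $q_\kappa$ can be chosen free of $\sigma$. The first equivalences follow from Theorems \ref{thm:star} and \ref{thm:main}. To obtain a rational solution, take $q_0=q_\kappa$, and use the multiplier $\zeta^n/(s-\lambda)^j$ in Lemma \ref{lem:loc}. The proof of Lemma \ref{lem:rem} then stays within proper stable rational functions. The converse is contained in Theorem \ref{thm:main}.
\end{proof}

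With Remark \ref{rem:rank}, this recovers \cite[Theorem 3]{Da}. A minimal realization of the rational solution gives the finite-dimensional observer of \cite[Theorem 4]{Da}.

\begin{corollary}\label{cor:I}
If $L=I_n$, then $\kappa$ has no zero in $\overline\D$ if and only if
\begin{equation}\label{hautus}
[\,H_0\ \ H_1\,]\begin{bmatrix}CF&G\\ G&0\end{bmatrix}=[\,F\ \ 0\,]
\end{equation}
has a solution that is rational in $\sigma$ and has no pole in $\overline\D$.
\end{corollary}
\begin{proof}
Divide $q_\kappa Z=\Pi Y$ by $\zeta^n\chi$, and write $\Pi=\Pi_0+\zeta\Pi_1+\cdots$. The terms of orders zero and one in $\zeta$ give $\Pi_0G=0$ and $\kappa F=\Pi_0CF+\Pi_1G$. Take $H_j=\Pi_j/\kappa$.

Conversely, \eqref{hautus} gives
\[
(I-H_0C)\zeta\cP+(H_0+\zeta H_1)\cQ=[\,I+\zeta A_1\ \ 0\,],
\]
where $A_1=H_1C-(I-H_0C)(I+A)$. Multiply by the least common denominator $\psi(\sigma)$ of $H_0$ and $H_1$, and then by $\adj(\psi I+\zeta\psi A_1)$. This produces $q\in\fa$ with $q(0,\sigma)=\psi^n$.
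\end{proof}

For $\nu=0$, solvability of \eqref{hautus} is Hautus's rank condition \cite{Ha}.

\begin{remark}\label{rem:inc}
With incommensurate delays, statement 3 of Theorem \ref{thm:main} depends on Diophantine properties, as in multichannel deconvolution \cite{BY}. Let $x_j=\zeta^jd$ for $1\le j\le4$, $z=x_4$, and let the outputs be $x_1(t)+x_1(t-1)$ and $x_1(t)+x_1(t-h)$. The statement becomes
\[
(1+e^{-s})H_1+(1+e^{-hs})H_2=\zeta^3 .
\]
At $s_k=(2k+1)\pi\ii$, it requires $\inf_k|s_k|^3|1+e^{-hs_k}|>0$. The set of $h$ for which this infimum is below a given positive number is open and contains all ratios of odd integers. Hence solvability fails for a residual set of $h>0$.

If $h$ is a quadratic irrational, then $|1+e^{-hs_k}|\ge c/|s_k|$, so the numbers $\gamma_k=(s_k+1)^{-3}/(1+e^{-hs_k})$ are summable. Let $H_2$ be the Laplace transform of $\sum_k\gamma_ke^{s_kt}$ restricted to $[0,1]$. Then $H_2(s_k)=\gamma_k$. The resulting $H_1$ is holomorphic on $\Omega_{1/2}$, and it is bounded by the maximum principle near each $s_k$. So the equation is also solvable for a dense set of $h$.
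\end{remark}

\section{Functional Unknown-Input Observer Synthesis}
\subsection{Observer Structure and Existence Conditions}
The known input is now restored. We consider estimators
\begin{equation}\label{obs}
q*\hat z=\Pi*y+\Gamma*u,\qquad t>T,
\end{equation}
where $q$, $\Pi$, $\Gamma$ are real, with entries in $\cE$ of degree at most $T$ in $\sigma$, and $q$ is stable. After scaling so that $q_\infty(0)=1$, the left side reads
\[
\hat z(t)+\sum_{1\le k\le T}c_k\hat z(t-k)+\int_0^T\varphi(\tau)\hat z(t-\tau)\,d\tau .
\]
Thus \eqref{obs} is a causal recursion with finitely many point and distributed delays, and it does not differentiate $y$. By Lemma \ref{lem:inv}, each bounded initial function on $[0,T]$ determines a unique solution, and the recursion is exponentially stable. We call \eqref{obs} a \emph{stable functional observer} if $\hat z-z\to0$ for all $u$, all $d$ and all initial functions.

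\begin{thm}\label{thm:obs}
A stable functional observer exists if and only if $\Lambda\subset\C_-$ and $\kappa$ has no zero in $\overline\D$. One is then obtained from \eqref{bez} with $\Gamma=MB$. If it receives $y+\eta$, its error $\varepsilon=\hat z-z$ satisfies
\begin{equation}\label{noise}
|\varepsilon(t)|\le ce^{-\beta t}\sup_{[0,T]}|\varepsilon|
+c\sup_{0\le\tau\le t}e^{-\beta(t-\tau)}|\eta(\tau)|
\end{equation}
for almost all $t>T$, with constants $c,\beta>0$ independent of all signals.
\end{thm}
\begin{proof}
\emph{Sufficiency.} Subtracting \eqref{time} from \eqref{obs} gives $q*\varepsilon=\Pi*\eta$. Lemma \ref{lem:inv} yields \eqref{noise}.

\emph{Necessity.} Take $u=0$. If $y=0$, then $\hat z=0$ solves \eqref{obs}, so $z\to0$. Hence $\Lambda\subset\C_-$.

By Lemma \ref{lem:inv}, $H=\Pi/q$ has entries in $H^\infty(\Omega_\beta)$ for some $\beta\in(0,1)$. For $\re s>0$, the trajectory $e^{st}W(s)v_0$ admits the estimate $\hat z=e^{st}H\cQ Wv_0$. Convergence of the error forces $H\cQ W=\cL W$. By analytic continuation, $Z=HY$ on $\Omega_\beta$, and Lemma \ref{lem:key} applies.
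\end{proof}

By Theorem \ref{thm:main} and Remark \ref{rem:any}, the structure \eqref{obs} loses nothing. If any causal estimator has an error bound with exponentially fading memory, so does one of this form.

\begin{corollary}\label{cor:lag}
A stable functional observer of $z(t-\ell)$ exists for some integer $\ell\ge0$ if and only if $\Lambda\subset\C_-$ and $\kappa$ has no zero with $0<|\sigma|\le1$.
\end{corollary}
\begin{proof}
Replace $L$ by $\sigma^\ell L$, and denote the new ideal and polynomial by $\fa_\ell$ and $\kappa_\ell$. By Lemma \ref{lem:loc}, $\Lambda$ is unchanged. The inclusions $\sigma^\ell\fa_\ell\subseteq\fa\subseteq\fa_\ell$ show that $\kappa$ and $\kappa_\ell$ have the same zeros away from the origin. Necessity follows from Theorem \ref{thm:obs}.

For sufficiency, Lemma \ref{lem:gcd} gives $g\psi_2=\sigma^{\ell'}q'\in\fa$ for some $\ell'$, with $q'(0,0)\neq0$. Then $q'\in\fa_{\ell'}$, so $\kappa_{\ell'}(0)\neq0$, and Theorem \ref{thm:obs} applies with lag $\ell'$.
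\end{proof}

\subsection{Observer Design}
\subsubsection{Asymptotic observer design}
The proofs give the following procedure, which involves no matrix inequalities.
\begin{enumerate}
\item Run Algorithm 1, and stop if it fails.
\item Form $q_0=\omega^Nq_\kappa$ and $X_0$ over $\cE$ with $q_0\cL=X_0R$.
\item At each zero $\lambda\notin\C_-$ of $q_0$, obtain $q_\lambda$ by Cramer's rule as in Lemma \ref{lem:loc}. Form $\varrho$ and $q_1$ from \eqref{q1}, and expand the product to find $X_1$ with $q_1\cL=X_1R$.
\item Set $q=\varrho q_0$. Let $[\,M\ \ \Pi\,]$ be the coefficientwise real part of $qX_1+\varrho(1-q_1)X_0$, and put $\Gamma=MB$.
\end{enumerate}

\subsubsection{Design with a prescribed rate}
With $\inf\emptyset=\infty$, define
\[
\alpha^*=\min\Big\{\inf_{\lambda\in\Lambda}(-\re\lambda),\ \inf_{\kappa(a)=0}\ln|a|\Big\}.
\]

\begin{thm}\label{thm:rate}
Suppose that a stable functional observer exists.
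\begin{enumerate}
\item For each $\beta\in(0,\alpha^*)$, some observer \eqref{obs} satisfies \eqref{noise} with rate $\beta$.
\item For $\beta>\alpha^*$, property $(U_\beta)$ fails. Hence no estimator as in Remark \ref{rem:any} attains the rate $\beta$.
\item Equation \eqref{bez} is solvable with $q=1$ if and only if $\alpha^*=\infty$, that is, $\Lambda=\emptyset$ and $\kappa=1$. The observer then has finite memory and is exact for $t>T$ in the absence of noise.
\end{enumerate}
\end{thm}
\begin{proof}
\emph{1)} The $\beta$-shifted system satisfies statement 2 of Theorem \ref{thm:main}. Solve \eqref{bez} for it and replace $s$ by $s+\beta$. This solves \eqref{bez} for the original system, and the measure $\mu$ of $1/q$ satisfies $\int e^{\beta t}d|\mu|<\infty$.

\emph{2)} Suppose that $(U_\beta)$ holds, and take $\alpha\in(\alpha^*,\beta)$. The $\alpha$-shifted system has $(U_{\beta-\alpha})$. Theorem \ref{thm:main} then gives $\alpha\le\alpha^*$, a contradiction.

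\emph{3)} If $1\in\fI$, Lemmas \ref{lem:loc} and \ref{lem:kap} give $\Lambda=\emptyset$ and $\kappa=1$.

Conversely, assume these two conditions. By Lemma \ref{lem:gcd}, $g(0,\sigma)$ is a nonzero constant, so $\sigma\nmid g$. Suppose that an irreducible factor of $g$ involves $\sigma$. After its denominator is cleared, it is a sum $\sum_kp_k(s)e^{-ks}$ with at least two nonzero polynomial coefficients. Such a sum has infinitely many zeros. Otherwise, Hadamard's theorem would make it a polynomial times a single exponential, contradicting the independence of exponentials over $\C[s]$. Lemma \ref{lem:gcd} would then give $\Lambda\neq\emptyset$.

Thus $g\in\C[\zeta]$, and $\fa$ contains $g\psi_1=\zeta^k\psi(\zeta)$ with $\psi(0)\neq0$. It also contains $q_\kappa=1-\zeta f$ for some polynomial $f$. Therefore
\[
\psi=\psi\,(1-(\zeta f)^k)+f^k\zeta^k\psi\in\fa .
\]
Since $\psi$ is a unit of $\cK$, we have $\cL=XR$ with $X$ over $\cK$. Form $q_1\in\fI$ as in \eqref{q1}, using the finitely many poles of $X$ and their orders. Then $(1-q_1)X$ has entries in $\cE$, so $1-q_1\in\fI$. Hence $1\in\fI$, and we take real parts.
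\end{proof}

\section{Numerical Example}
Consider an unstable plant with two delayed sensors:
\begin{gather*}
\dot x_1=d,\qquad \dot x_2=x_2+x_1+u,\qquad \dot x_3=x_3+x_2,\\
y_1(t)=x_1(t)-\tfrac12x_1(t-1),\qquad y_2(t)=x_2(t-1).
\end{gather*}
The mode $x_3=e^t$ is invisible, so the full state has no observer. Take $z=x_1+x_2$. A zero output with $u=0$ forces $x_2=0$ and then $x_1=0$, so $\Lambda=\emptyset$.

Put $b=1-\sigma/2$, and let $\cP_j$ and $\cQ_j$ denote rows. Then
\[
(s-1)b\,\cL=b\cP_2+s\cQ_1,
\]
so $(1-2\zeta)b\in\fa$ and $\kappa$ divides $\sigma-2$. The transfer functions from $d$ to $y_1$, $y_2$ and $z$ are $b/s$, $\sigma/(s(s-1))$ and $1/(s-1)$. For any $q\in\fa$, multiply the corresponding identity by $s$, set $\sigma=2$, and let $s\to\infty$. This gives $q(0,2)=0$. Hence $\kappa=\sigma-2$ and $\alpha^*=\ln2$.

The unstable zero $s=1$ of $(1-2\zeta)b$ is removed by the distributed delay $\vartheta=(1-e\sigma)/(s-1)$, whose kernel is $e^\tau$ on $[0,1]$. Direct substitution verifies
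\[
b\cL=\vartheta b\,\cP_2+(1+\vartheta)\cQ_1+e\,b\,\cQ_2 .
\]
For $t>2$, the observer is
\begin{align*}
\hat z(t)={}&\tfrac12\hat z(t-1)+y_1(t)+e\big[y_2(t)-\tfrac12y_2(t-1)\big]\\
&+\int_0^1e^\tau\big[y_1+u-\tfrac12\sigma u\big](t-\tau)\,d\tau .
\end{align*}
Its error satisfies $\varepsilon(t)=\frac12\varepsilon(t-1)$ for every $d$. By Theorem \ref{thm:rate}, no causal estimator satisfies a noise bound with a faster rate. For the functional $x_2$ alone, the same plant admits the finite-memory formula
\[
x_2=\tfrac12y_2+e\,b\,y_2+\vartheta*(y_1+bu).
\]

\section{Conclusion}
For retarded linear systems with commensurate point delays and unknown inputs, a stable functional observer exists exactly when $\Lambda$ lies in the open left half-plane and $\kappa$ has no zero in the closed unit disc. These conditions are equivalent to uniform S$^*$FD. That property coincides with S$^*$FD without delays and is strictly stronger in general. The set $\Lambda$ and the polynomial $\kappa$ also determine the supremal convergence rate and the existence of fixed-lag and finite-memory observers. Two questions remain open here: S$^*$FD when a nonzero $\kappa$ vanishes on the unit circle, and an exact test for incommensurate delays, which by Remark \ref{rem:inc} must take their arithmetic into account.

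\end{document}
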